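# An Exact Stability Threshold for First-K Aggregation in Federated Learning with Local Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous federated learning with local adaptation (HFL-LA) splits each client's model into a global and a local sub-model. Its server averages the first $K$ responses with data-size weights, so a client's weight depends on who else responds. We determine how much of this dependence the method tolerates. We assume smooth losses with a common minimizer and a restricted secant inequality, exact gradients, small learning rates, and worst-case response orders with bounded waiting times. Let $\rho$ be the largest factor by which a client's weight varies, and let $\theta<\pi/2$ bound the angle between a client's gradient and its parameter error. If $\theta<\pi/4+\arctan\rho^{-1/2}$, the method converges linearly with no steady-state error. For every larger $\theta$, we construct a strongly convex instance, with scalar sub-models and sufficiently many clients, on which it diverges exponentially. The critical condition number satisfies $\sqrt{\kappa^*}=8/(\rho-1)+O(1)$, and three clients attain this order as $\rho\to1$. If late clients retain their local updates, the critical angle drops to $\pi/4$, even with equal data sizes.

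## I. Introduction

Lithography hotspot detectors are trained on layouts that design houses cannot share and that differ from house to house. Lin et al. [1] proposed HFL-LA for this setting. A global sub-model is averaged as in FedAvg [2], while a local sub-model stays at each client. To avoid waiting for slow clients, the server takes the first $K$ responses and renormalizes their data-size weights. Reference [1] reports good convergence with this scheme, in experiments where the responders are drawn at random.

These two design choices interact. Renormalization changes the step that a client contributes to the global sub-model, but leaves its local step unchanged. *The relative learning rate of the two sub-models is therefore set by the response order.*

Earlier analyses do not cover this effect. References [3], [4] treat partially personalized models with equal weights and independent uniform sampling. For a single shared model, [5] shows that renormalization biases the objective, and [6] analyzes general participation patterns. Such a bias is harmless when all clients share a minimizer, and local gradient methods then converge on convex losses for any number of local steps [7], [8]. The closest work is [9]. It proves that a partially personalized method with a common minimizer tolerates asynchronous updates, when clients solve their local subproblem exactly each time. *We show that this tolerance has a precise limit when the local sub-model is carried from round to round.*

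Our contributions are as follows.

- We find the **exact critical angle** $\pi/4+\arctan\rho^{-1/2}$ over all client populations. It does not depend on the numbers of local steps.
- We locate the square root of the **critical condition number** between $8/(\rho-1)+2$ and $8/(\rho-1)+9$. The order $\kappa^*\asymp(\rho-1)^{-2}$, as $\rho\to1$, already holds for three clients.
- We find the exact critical angle $\pi/4$ when **late clients retain their local updates**.
- We show that the bound of [1] for one joint step per round **cannot be extended** to worst-case first-$K$ orders, whatever its constants.

It is classical that switching can destabilize stable systems and that non-quadratic Lyapunov functions may be needed [10], [11]. Time-varying step scalings also underlie the counterexample to Adam in [12]. We use these ideas and standard averaging and singular perturbation arguments [13]. To our knowledge, the thresholds and the constructions attaining them are new.

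## II. Background

### A. HFL-LA

There are $N$ clients. Client $k$ has data size $n_k>0$ and loss $F_k(u,v_k)$, where $u$ is the global and $v_k$ the local sub-model. Only ratios of sizes matter, so we allow real sizes. Write $w^k=(u,v_k)$ and $z=(u,v_1,\dots,v_N)$.

In a round with learning rate $\eta$, client $k$ takes $E_l\ge0$ gradient steps in $v_k$ and then $E\ge1$ gradient steps in $(u,v_k)$, reaching $(u_k',v_k')$. The first $K$ responders form the *cohort* $S$, and

$$u^+=u+\sum_{k\in S}a_k(S)(u_k'-u),\qquad v_k^+=v_k'\quad(k\in S).\tag{1}$$

We allow any weights with $a_k(S)>0$ and $\sum_{k\in S}a_k(S)\le1$. The rule of [1] is

$$a_k(S)=n_k/n(S),\qquad n(S)=\textstyle\sum_{j\in S}n_j.\tag{2}$$

By default, $v_k^+=v_k$ for $k\notin S$, as in Algorithm 1 of [1]. In the *retention* variant, late clients also set $v_k^+=v_k'$ and only their uploads are dropped. Throughout, $E$ and $E_l$ are arbitrary but fixed, and $\gamma=1+E_l/E$.

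### B. The Existing Bound

For $L$-smooth losses with gradient bound $G$, gradient variance $\sigma^2$ and initial gap $\Delta$, Theorem 1 of [1] states

$$\frac1{TN}\sum_{t<T}\sum_k\|\nabla F_k(w_t^k)\|^2\le\frac{2\Delta}{T\eta}+O(\eta LG^2)+2\sqrt N(E-1)G(\sigma^2+G^2).\tag{3}$$

The statement does not specify the response order. Its left side measures each client's own gradient, so we study the favorable case in which gradients are exact and one state minimizes every loss. We translate that state to $z=0$.

## III. Proposed Framework

### A. Overview

**Definition 1 (Weight Swing).** The swing of an aggregation rule is

$$\rho=\max_k\frac{\max_{S\ni k}a_k(S)}{\min_{S\ni k}a_k(S)}.$$

Under (2), $\rho>1$ whenever $1<K<N$ and the sizes are not all equal. To see this, complete the same $K-1$ clients with either of two clients of different sizes.

**Definition 2 (Schedules).** Learning rates $\eta_t>0$ are *admissible* if they are non-increasing and $\Sigma_t=\sum_{s<t}\eta_s\to\infty$. A sequence of cohorts is a *$W$-fair order* if every client appears in every $W$ consecutive cohorts.

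**Definition 3 (Stability).** An instance is *stable* if there is $\bar\eta>0$ with the following property. For each $W$ there are $C,c>0$ such that

$$\|z_t\|\le Ce^{-c\Sigma_t}\|z_0\|$$

for all admissible rates with $\eta_0\le\bar\eta$, all $W$-fair orders and all $z_0$.

It is *unstable* if there are $\bar\eta,c>0$, an integer $W$ and a nonempty open cone with the following property. For all admissible rates with $\eta_0\le\bar\eta$, some $W$-fair order gives

$$\|z_t\|\ge ce^{c\Sigma_t}\|z_0\|$$

for all $t$ and all $z_0$ in the cone.

In an unstable instance, the losses and $W$ are fixed before the learning rates are chosen. The order does not depend on the iterates.

**Problem Formulation 1.** Given $\rho$, determine how badly conditioned the losses can be before an unstable instance exists.

The lower bounds use three tools. *All proofs are in the Appendix.*

### B. Response Programs

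Let the losses be $L$-smooth and let $\eta L(E+E_l)\le1$. The $i$th local iterate from $w$ is within $((1+\eta L)^i-1)\|w\|\le2i\eta L\|w\|$ of $w$. Hence

$$(u_k',v_k')=w^k-\eta E\big(\nabla_uF_k(w^k),\ \gamma\nabla_vF_k(w^k)\big)+O(\eta^2\|w^k\|).\tag{4}$$

A round is thus $z^+=z+\eta EX_S(z)+O(\eta^2\|z\|)$, where $X_S$ is the vector field

$$\dot u=-\sum_{k\in S}a_k(S)\nabla_uF_k,\qquad \dot v_k=-\gamma\,\mathbf 1_{k\in S}\nabla_vF_k .$$

Under retention, the indicator is omitted.

A *program* is a finite list of phases. Phase $j$ follows $\sum_S\pi_j(S)X_S$ for time $\tau_j$, where $\pi_j$ is a distribution on cohorts. Composing the phases gives the program's *flow map* $\Phi$.

Call a continuous, positively homogeneous map $\Phi$ *expanding* if there are a closed cone $\mathcal C$ with nonempty interior and a continuous, positively homogeneous function $\ell$ such that

$$\Phi z\in\operatorname{int}\mathcal C,\qquad \ell(\Phi z)>\ell(z)>0\qquad(z\in\mathcal C\setminus\{0\}).$$

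By compactness, this property survives perturbations that are uniformly small on the unit vectors of $\mathcal C$.

A linear map with spectral radius above 1 is expanding. Indeed, split $z=z_++z_-$ according to eigenvalues of modulus $>1$ and $\le1$. In adapted norms, take $\mathcal C=\{\|z_-\|\le\|z_+\|\}$ and $\ell=\|z_+\|$.

**Lemma 1 (From programs to orders).** *Suppose the losses are $L$-smooth and positively homogeneous of degree two. If some program has an expanding flow map, the instance is unstable. This also holds under retention.*

### C. Amplification by Local Sub-models

Our construction uses two configurations of a client. In the *charging* configuration, its local parameter grows while it pulls $u$ inward. In the *discharging* configuration, its local parameter shrinks while it pushes $u$ outward. A large client joins the cohort during charging, and renormalization weakens the inward pull.

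**Lemma 2 (Amplification).** *Let $\rho>1$, $K\ge2$ and $\varepsilon>0$. Put $r=K(\rho-1)+1$ and $\beta=r/(K-1)$. Suppose that either*

*(i) $F$ on $\mathbb R\times\mathbb R$ is smooth, strongly convex, positively homogeneous of degree two and $C^2$ off the origin, and $x=1$, $x'=-1$; or*

*(ii) $F$ is a positive definite quadratic form on $\mathbb R^2\times\mathbb R$, and $x\ne x'$ are unit vectors in $\mathbb R^2$.*

*Suppose that for some $y>0$ the four numbers*

$$A=\langle x,\nabla_uF(x,y)\rangle,\qquad B=-\partial_vF(x,y),$$
$$A'=-\langle x',\nabla_uF(x',y)\rangle,\qquad B'=\partial_vF(x',y)$$

*are positive and satisfy*

$$\rho A'B>(A+\beta\varepsilon)B'.\tag{5}$$

*Then there is an unstable instance with rule (2) and swing $\rho$. One client has size $r$ and loss $\frac\varepsilon2\|w\|^2$. Every other client has size 1 and loss $F(Q^{-1}u,v)$ for some orthogonal $Q$.*

### D. An Extremal Loss

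We make both configurations extremal at once by placing a logarithmic spiral in the level curves of the loss.

**Lemma 3 (Spiral loss).** *For each $\theta\in(\pi/4,\pi/2)$ there is an $F$ as in Lemma 2(i) such that $\nabla F(w)$ makes an angle at most $\theta$ with $w$ for all $w\neq0$. For $y=1$, the numbers $A,B,A',B'$ are positive and*

$$B/A=A'/B'=\tan(\theta-\pi/4).$$

## IV. Convergence Analysis

We impose the following conditions on every client.

**Assumption 1.** $F_k$ is $L$-smooth.

**Assumption 2.** For some $\mu>0$, $\langle\nabla F_k(w),w\rangle\ge\mu\|w\|^2$ for all $w$.

**Assumption 3.** For all $w\ne0$, the angle between $\nabla F_k(w)$ and $w$ is at most $\theta<\pi/2$.

Convexity is not required. For $\rho\geq1$, define

$$b=\rho^{-1/2},\qquad \alpha=\frac\pi4-\arctan b,\qquad p=1+\frac{b+b^{-1}}2,$$

$$\theta^*(\rho)=\frac\pi2-\alpha=\frac\pi4+\arctan\rho^{-1/2}.$$

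The next lemma explains the choice of $p$.

**Lemma 4 (Angle distortion).** *For $\lambda\in[b,1/b]$ and $(u,v)\neq0$, the vector $d=(\lambda\|u\|^{p-2}u,\ \|v\|^{p-2}v)$ makes an angle at most $\alpha$ with $(u,v)$.*

**Theorem 1 (Exact threshold).**

*(a) If the swing is at most $\rho$ and Assumptions 1–3 hold with $\theta<\theta^*(\rho)$, the instance is stable.*

*(b) For every $\rho>1$, $K\ge2$ and $\theta\in(\theta^*(\rho),\pi/2)$, there is an unstable instance with rule (2) and swing $\rho$ that satisfies Assumptions 1–3. Its losses are strongly convex and its sub-models are scalars.*

**Remark 1.** Part (a) uses a sum of $p$th powers as its Lyapunov function. For $\theta>\pi/4$, it says that any swing $\rho_0<\cot^2(\theta-\pi/4)$ is safe. The server can enforce this by replacing $n(S)$ in (2) with $\max\{n(S),\max_{S'}n(S')/\rho_0\}$. In part (b), the number of clients depends on the parameters, and one client has a nearly flat loss. The next two theorems address these restrictions.

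Let $\kappa^*(\rho)$ be the supremum of those $\kappa$ for which every instance with swing at most $\rho$, and strongly convex losses of condition number at most $\kappa$, is stable.

**Theorem 2 (Condition number).** *For every $\rho>1$,*

$$\frac8{\rho-1}+2\ \le\ \sqrt{\kappa^*(\rho)}\ \le\ \frac8{\rho-1}+9 .$$

*More precisely, let $K\ge2$ and*

$$\sqrt\kappa\ge\frac8{\rho-1}+9+\frac{\rho}{(K-1)(\rho-1)}.\tag{6}$$

*Then there is an unstable quadratic instance with rule (2), swing $\rho$, $u\in\mathbb R^2$, $v_k\in\mathbb R$, and all Hessians between $I$ and $\kappa I$.*

**Theorem 3 (Few clients).** *Fix $N$, $K$ and any rule with swing $\rho>1$ whose weights are at least $a_0$. There is an unstable quadratic instance with all Hessians between $\mu I$ and $\kappa\mu I$, where $\mu>0$ and*

$$\kappa\le C(a_0,\gamma)/(\rho-1)^2 .$$

For example, $N=3$, $K=2$ and sizes $(1,1,2\rho-1)$ attain the order of Theorem 2 as $\rho\to1$.

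**Theorem 4 (Retention).** *Under retention, every instance satisfying Assumptions 1–3 with $\theta<\pi/4$ is stable. For every $K\ge1$ and $\theta\in(\pi/4,\pi/2)$, some instance satisfying these assumptions is unstable. It has equal data sizes, rule (2), scalar sub-models and strongly convex losses.*

Finally, we return to (3). Below the threshold, Theorem 1(a) bounds its left side by $O(1/(T\eta))$ for every $E$, with a constant depending on the instance, $W$ and $z_0$. Without a restriction on conditioning, the bound fails even for $E=1$.

**Corollary 1.** *Let $E=1$ and $1<K<N$, and use rule (2) with sizes that are not all equal. There are convex $L$-smooth losses with a common minimizer and gradients bounded by $G$, and an integer $W$, such that no bound*

$$\frac1{TN}\sum_{t<T}\sum_k\|\nabla F_k(w_t^k)\|^2\le C\Big(\frac{\Delta}{T\eta}+\eta LG^2\Big)$$

*holds with one constant $C$ for all small $\eta$, all $T$, all initial states and all $W$-fair orders.*

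## V. Conclusion

We have determined when local adaptation remains stable under first-$K$ aggregation. The critical angle is $\pi/4+\arctan\rho^{-1/2}$, or $\pi/4$ when late clients retain their updates. Above it, reducing the learning rate does not restore convergence. The lower bounds use orders whose participation frequencies change over time, and make no claim about independent, identically distributed cohorts. The behavior exactly at the critical angles and the additive constant in Theorem 2 remain open.

## Appendix

Unless stated otherwise, $c,C>0$ and implied constants may depend on the instance, but not on the learning rates or the state.

### A. Proof of Lemma 1

The flow map depends continuously on the $\pi_j$. We may therefore assume that every $\pi_j(S)$ is a positive multiple of $1/D$ for one integer $D$. Represent $\pi_j$ by a word of $D$ cohorts in which $S$ occurs $D\pi_j(S)$ times.

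Execute phase $j$ by repeating its whole word until $E\sum\eta_t$, summed over the phase, reaches $\tau_j$. Repeat the program forever. Every word contains every client, so this order is $2D$-fair.

Consider a word starting at round $t$, and let $h=E\sum_{i<D}\eta_{t+i}$. By (4) and Lipschitz continuity of the fields, its result differs from the time-$h$ flow of $\sum_S\pi_j(S)X_S$ by

$$O\big((\eta_t^2+\eta_t-\eta_{t+D})\|z_t\|\big).$$

Over one pass through the program, these coefficients sum to $O(\eta_0)$, because the differences telescope and $\sum\eta_t$ is bounded. Each phase overshoots its duration by $O(\eta_0)$. By Gronwall's inequality, a pass maps $z$ to $\Phi z+O(\eta_0\|z\|)$.

For small $\eta_0$, each pass therefore preserves $\mathcal C$ and multiplies $\ell$ by at least a fixed $\Lambda>1$. On $\mathcal C$, $\ell$ is comparable to the norm. Within a pass, $\Sigma_t$ increases by a bounded amount and $\|z_{t+1}\|\ge(1-C\eta_t)\|z_t\|$. The growth bound follows. ∎

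### B. Proof of Lemma 2

**Clients.** In case (i), let $\Gamma=\{\pm1\}$ and $m=1$. In case (ii), perturb $x'$ so that its angle with $x$ is a rational multiple of $\pi$. The strict inequalities persist. Let $\Gamma$ be the finite dihedral group generated by the reflection fixing $x$ and the rotation taking $x$ to $x'$, and let $m=2$.

For $e\in\Gamma x$, each of the conditions $Qx=e$ and $Qx'=e$ selects $m$ elements of $\Gamma$. Averaging over the stabilizer gives, for every $\xi$,

$$\frac1m\sum_{Qx=e}Q\xi=\langle x,\xi\rangle e,\qquad \frac1m\sum_{Qx'=e}Q\xi=\langle x',\xi\rangle e.\tag{7}$$

For each type $Q\in\Gamma$, take $M\ge K$ clients of size 1 with loss $F_Q(u,v)=F(Q^{-1}u,v)$. Add the large client. A small client has weight $1/(K\rho)$ when the large client is present and $1/K$ otherwise. The large client's weight is constant, so the swing is $\rho$.

**Program.** There is one phase for each $e\in\Gamma x$, with the following cohort distribution. All choices are uniform.

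- With probability $\omega$, choose $Q$ with $Qx=e$, and take the large client and $K-1$ clients of type $Q$.
- With probability $1-\omega$, choose $Q$ with $Qx'=e$, and take $K$ clients of type $Q$.

Put $f=\omega(K-1)/K$ and $f'=1-\omega$. Choose $\omega\in(0,1)$ so that

$$f(A+\beta\varepsilon)=\rho f'A'.\tag{8}$$

By (5), $g:=fB-f'B'>0$.

Let $\mathcal Z$ be the subspace on which all clients of type $Q$ have the same local parameter $v_Q$ and the large client's local parameter is zero. It is invariant under each phase. With $\mathbf v=(v_Q)$ and $\delta=\gamma K/(mM)$, phase $e$ acts on it by

$$\dot u=-\nabla_uP_e(u,\mathbf v),\qquad \dot v_Q=-\delta f_{e,Q}\,\partial_vF_Q(u,v_Q).$$

Here $f_{e,Q}$ is $f$ if $Qx=e$, is $f'$ if $Qx'=e$, and is zero otherwise, while

$$P_e=\frac{f\beta\varepsilon}{2\rho}\|u\|^2+\frac f{\rho m}\sum_{Qx=e}F_Q(u,v_Q)+\frac{f'}m\sum_{Qx'=e}F_Q(u,v_Q).$$

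The function $P_e$ is smooth and strongly convex in $u$. Its minimizer $U_e(\mathbf v)$ is thus Lipschitz and positively homogeneous. By (7) and (8), $U_e(y\mathbf 1)=e$. Define

$$Y_e(\mathbf v)_Q=-f_{e,Q}\,\partial_vF_Q(U_e(\mathbf v),v_Q),\qquad Y=\sum_eY_e .$$

Each type charges in one phase and discharges in one phase, so

$$Y(y\mathbf 1)=g\mathbf 1.\tag{9}$$

**Large $M$.** Give each phase duration $h/\delta$. In the slow time $s=\delta t$, the distance $D=\|u-U_e(\mathbf v)\|$ satisfies, almost everywhere,

$$D'\le-cD/\delta+C(D+\|\mathbf v\|),\qquad \|\mathbf v'-Y_e(\mathbf v)\|\le CD,$$

with constants independent of $\delta$. For bounded initial states, $D+\|\mathbf v\|$ stays bounded on $[0,h]$. It follows that $D(s)=O(e^{-cs/\delta}+\delta)$.

By Gronwall's inequality, as $M\to\infty$ the flow map on $\mathcal Z$ converges uniformly on bounded sets of $(u,\mathbf v)$ to

$$\Phi_0(u,\mathbf v)=\big(U_{e_*}(\Psi_h\mathbf v),\ \Psi_h\mathbf v\big).$$

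Here $e_*$ is the last phase and $\Psi_h$ composes the time-$h$ flows of the $Y_e$. In particular,

$$\Psi_h\mathbf v=\mathbf v+hY(\mathbf v)+O(h^2\|\mathbf v\|).\tag{10}$$

**Case (ii).** All these maps are linear. By (9) and (10), $\Psi_h$ has an eigenvalue $1+h(g/y+o(1))$ as $h\to0$. Choose $h$ small and then $M$ large. The flow map has spectral radius above 1, so Lemma 1 applies.

**Case (i).** Write $\mathbf v=(v_+,v_-)$, with $F_\pm(u,v)=F(\pm u,v)$. The field $Y$ is $C^1$ near $y\mathbf 1$ and commutes with swapping the coordinates. Its Jacobian there therefore has equal diagonal entries $j_1$ and equal off-diagonal entries $j_2$. Homogeneity and (9) give $j_1+j_2=g/y$.

We claim $j_2>0$. Euler's identity gives

$$F_{uv}(1,y)+yF_{vv}(1,y)=-B,\qquad -F_{uu}(-1,y)+yF_{uv}(-1,y)=A'.$$

Hence $F_{uv}(1,y)<0<F_{uv}(-1,y)$. Implicit differentiation of $\partial_uP_e=0$ shows that $\partial(Y_e)_+/\partial v_-$ is a positive multiple of

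$$(F_+)_{uv}(e,y)\,(F_-)_{uv}(e,y)=-F_{uv}(1,y)F_{uv}(-1,y)>0.$$

This holds for both phases and proves the claim.

Put $\ell=v_++v_-$ and $\xi=(v_+-v_-)/\ell$. Along $Y$, for $\ell>0$ and $\xi\to0$,

$$\dot\ell/\ell=g/y+o(1),\qquad \dot\xi=-2j_2\xi+o(\xi).$$

Choose $\zeta$ small, then $h$ small, then $R$ large. By (10), $\Phi_0$ is expanding on

$$\mathcal C_0=\{|v_+-v_-|\le\zeta\ell,\ |u|\le R\ell\}.$$

Fix $M$ so large that the actual flow map $\Phi$, restricted to $\mathcal Z$, is also expanding on $\mathcal C_0$.

It remains to pass to the full state space. Let $\bar z$ be the orthogonal projection of $z$ onto $\mathcal Z$. Let $\operatorname{osc}(z)$ be the maximum of the differences $|v_j-v_k|$ within a type and the absolute value of the large client's local parameter. By convexity in $v$, $\operatorname{osc}$ does not increase in any phase. Also $\|z-\bar z\|\le C\operatorname{osc}(z)$, and $\Phi$ is Lipschitz. For small $\zeta'>0$, $\Phi$ is therefore expanding on

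$$\{z:\ \bar z\in\mathcal C_0,\ \operatorname{osc}(z)\le\zeta'\ell(\bar z)\},$$

with the function $\ell(\bar z)$. Lemma 1 applies. ∎

### C. Proof of Lemma 3

Choose $\zeta>0$ with $\pi-6\zeta>2\theta$. Take the continuous $2\pi$-periodic function that equals

- $\theta$ on $[\pi/4-\zeta,\ 3\pi/4+\zeta]$,
- $-\theta$ on $[3\pi/4+3\zeta,\ 5\pi/4+5\zeta]$,

and is linear in the two gaps. Its increasing part has slope $2\theta/(\pi-6\zeta)<1$, and it is odd about $3\pi/4+2\zeta$. Mollify it with an even nonnegative kernel supported in $(-\zeta,\zeta)$. The result $\psi$ satisfies

$$|\psi|\le\theta,\qquad \psi'<1,\qquad \psi(\pi/4)=\psi(3\pi/4)=\theta,\qquad \int_0^{2\pi}\tan\psi=0.$$

Thus $\chi(\phi)=\int_0^\phi\tan\psi$ is periodic. In polar coordinates $(u,v)=R(\cos\phi,\sin\phi)$, set

$$F=\tfrac12R^2e^{-2\chi(\phi)}.$$

In the orthonormal polar frame,

$$\nabla F=Re^{-2\chi}\begin{pmatrix}1\\-\chi'\end{pmatrix},\qquad \nabla^2F=e^{-2\chi}\begin{pmatrix}1&-\chi'\\-\chi'&1+2\chi'^2-\chi''\end{pmatrix}.$$

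The determinant is $e^{-4\chi}(1-\psi')/\cos^2\psi>0$. The Hessian therefore lies between two positive multiples of $I$ off the origin. Since $F$ is $C^1$, it is smooth and strongly convex.

The gradient has polar angle $\phi-\psi(\phi)$, which gives the angle bound. With $\vartheta=\theta-\pi/4$, it is a positive multiple of $(\cos\vartheta,-\sin\vartheta)$ at $(1,1)$ and of $(\sin\vartheta,\cos\vartheta)$ at $(-1,1)$. This gives the stated signs and ratios. ∎

### D. Proof of Lemma 4

The claim is immediate if $\rho=1$, $u=0$ or $v=0$. Otherwise, both vectors lie in the plane spanned by $(u,0)$ and $(0,v)$. Their polar angles $\phi,\nu\in(0,\pi/2)$ in that plane satisfy

$$\tan\phi=\|v\|/\|u\|,\qquad \tan\nu=\lambda^{-1}\tan^{p-1}\phi.$$

We show $\nu\ge\phi-\alpha$. Exchanging the two blocks and replacing $\lambda$ by $1/\lambda$ then gives $\nu\le\phi+\alpha$.

We may assume $\phi>\alpha$. Let $h(\phi)=\ln\tan(\phi-\alpha)-(p-1)\ln\tan\phi$. Its derivative has the sign of

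$$\frac{\sin2\phi}{\sin(2\phi-2\alpha)}-(p-1)=\cos2\alpha+\sin2\alpha\cot(2\phi-2\alpha)-(p-1).$$

This expression decreases in $\phi$. It vanishes at $\pi/4$, because $\cos2\alpha=2b/(1+b^2)=1/(p-1)$. Hence $h(\phi)\le h(\pi/4)=\ln b$, and

$$\tan(\phi-\alpha)\le b\tan^{p-1}\phi\le\tan\nu.\qquad∎$$

### E. Proof of Theorem 1

(a) Let $\bar a_k$ be the geometric mean of client $k$'s largest and smallest weights. Then $\lambda_k=a_k(S)/\bar a_k\in[b,1/b]$. Put

$$V=\|u\|^p+\gamma^{-1}\sum_k\bar a_k\|v_k\|^p.$$

By (1) and convexity of $\|\cdot\|^p$,

$$V^+-V\le\sum_{k\in S}\bar a_k\Big[\lambda_k\big(\|u_k'\|^p-\|u\|^p\big)+\gamma^{-1}\big(\|v_k'\|^p-\|v_k\|^p\big)\Big].$$

Since $p\ge2$, Taylor's theorem and (4) show that the bracket equals

$$-\eta Ep\,\langle d_k,\nabla F_k(w^k)\rangle+O(\eta^2\|w^k\|^p),$$

where $d_k$ is the vector of Lemma 4 for $\lambda_k$ and $w^k$. The angle between $d_k$ and $\nabla F_k(w^k)$ is at most $\alpha+\theta<\pi/2$. Moreover, $\|d_k\|\ge c\|w^k\|^{p-1}$ and $\|\nabla F_k(w^k)\|\ge\mu\|w^k\|$. For small $\eta_0$, it follows that

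$$V_t-V_{t+1}\ge c\eta_t\sum_{k\in S_t}\|w_t^k\|^p.$$

Sum this over the $W$ rounds starting at $t$. The first round controls $\|u_t\|^p$. At client $k$'s first appearance, its local parameter still has its value from round $t$. Hence

$$V_{t+W}\le(1-c'\eta_{t+W})V_t.$$

Finally, $V$ is non-increasing and comparable to $\|z\|^p$, and $\sum_{1\le j\le t/W}\eta_{jW}\ge\Sigma_t/W-\eta_0$. This proves stability.

(b) The condition $\theta>\theta^*(\rho)$ is equivalent to $\rho\tan^2(\theta-\pi/4)>1$ for $\theta\in(\pi/4,\pi/2)$. The loss of Lemma 3 therefore satisfies (5) for small $\varepsilon$. Apply Lemma 2. Reflections preserve the angle bound, and the large client's loss has angle zero. ∎

### F. Proof of Theorem 2

For a $\mu$-strongly convex, $L$-smooth function minimized at zero, [14, Thm. 2.1.12] gives

$$\langle\nabla F(w),w\rangle\ge\frac{\mu L\|w\|^2+\|\nabla F(w)\|^2}{\mu+L}.$$

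If $L/\mu\le\kappa$, Assumption 3 thus holds with $\cos\theta=2\sqrt\kappa/(1+\kappa)$, that is, $\theta=\pi/2-2\arctan\kappa^{-1/2}$. Theorem 1(a) gives stability when $\sqrt\kappa<\cot(\alpha/2)$. The lower bound on $\kappa^*$ follows from

$$\cot\frac\alpha2>2\cot\alpha=2\,\frac{\sqrt\rho+1}{\sqrt\rho-1}>2+\frac8{\rho-1}.$$

For instability, let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and

$$F(u,v)=\tfrac12\|(u,v)\|^2+\tfrac{\kappa-1}4(u_1-v)^2 .$$

Its Hessian has eigenvalues $1,1,\kappa$. Take $x=(1,0)$, $x'=(q^2,\sqrt{1-q^4})$, $y=q$ and $\varepsilon=1$. Using $(\kappa-1)(1-q)/2=\sqrt\kappa-1$, we get

$$A=\sqrt\kappa,\qquad B=B'=q\sqrt\kappa,\qquad A'=q^3(\sqrt\kappa-1)-1>\sqrt\kappa-8.$$

The last step uses $q^3\ge1-6/(\sqrt\kappa+1)$. Thus (5) holds if $\rho(\sqrt\kappa-8)\ge\sqrt\kappa+\beta$. Since $\beta=\rho-1+\rho/(K-1)$, this is exactly (6). Lemma 2(ii) gives the instance, and letting $K\to\infty$ gives the upper bound on $\kappa^*$. ∎

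### G. Proof of Theorem 3

In this proof, implied constants depend only on $a_0$ and $\gamma$. Label the clients so that $a_1(S')=\rho a_1(S)$, $2\in S\setminus S'$ and $3\in S'\setminus S$. Put

$$s=a_1(S)/\gamma,\qquad s'=\rho s\le1,\qquad \delta=(s'-s)/4.$$

With $u\in\mathbb R^2$ and $v\in\mathbb R$, start from

$$F_1=\tfrac12(u_1-v)^2,\quad F_2=\tfrac12(u_1-u_2)^2,\quad F_3=\tfrac12\big((1+\delta)u_1-u_2\big)^2,$$

and zero losses for the other clients. We will add $\frac\varepsilon2\|w\|^2$ to every loss. The subspace with coordinates $(u_1,u_2,v_1)$ is invariant, and we work in it.

For $\varepsilon=0$, the field $X_S$ is self-adjoint and negative semidefinite in the inner product with weights $(1,1,s)$. Its kernel is spanned by $\xi=(1,1,1)$. The same holds for $X_{S'}$ with weights $(1,1,s')$ and kernel vector $(1,1+\delta,1)$.

Let $\Pi,\Pi'$ be the corresponding orthogonal projections onto these kernels. Then $\|\Pi-\Pi'\|=O(\delta)$ and $\Pi\Pi'\xi=\Lambda\xi$, where

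$$\Lambda=\frac{(2+\delta+s)(2+\delta+s')}{(2+s)(2+2\delta+\delta^2+s')}\ge1+\frac{\delta^2}6 .$$

Indeed, the numerator exceeds the denominator by $\delta(s'-s)-(1+s)\delta^2\ge2\delta^2$, and the denominator is below 12.

The time-$\tau$ flows are $\Pi+R$ and $\Pi'+R'$, with $\Pi R=R\Pi=0$ and $\Pi'R'=R'\Pi'=0$. The parameters range over a compact set on which both fields have rank two. Hence $\|R\|,\|R'\|=O(\omega)$, where $\omega=e^{-c\tau}$.

Write $\Phi=(\Pi'+R')(\Pi+R)$ in blocks for $\mathbb R\xi\oplus\ker\Pi$. The identities

$$\Pi R'=(\Pi-\Pi')R',\qquad R'\Pi=R'(\Pi-\Pi'),\qquad \Pi'R=(\Pi'-\Pi)R$$

give

$$\Phi_{11}=\Lambda+O(\delta^2\omega),\quad \Phi_{12}=O(\delta\omega),\quad \Phi_{21}=O(\delta),\quad \Phi_{22}=O(\omega).$$

Now take $\varepsilon=\delta^2\omega/\tau$. By Duhamel's formula, $\Phi$ changes by $O(\varepsilon\tau)$, so these estimates persist. For a sufficiently large constant $\tau$, the Schur complement

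$$\lambda-\Phi_{11}-\Phi_{12}(\lambda I-\Phi_{22})^{-1}\Phi_{21}$$

is continuous on $[1,\infty)$, negative at 1, and tends to infinity. So $\Phi$ has an eigenvalue above 1, and Lemma 1 applies.

All Hessians lie between $\varepsilon I$ and $(3+\varepsilon)I$. Since $\delta\ge a_0(\rho-1)/(4\gamma)$, the bound on $\kappa$ follows. ∎

### H. Proof of Theorem 4

**Stability.** Choose $\theta'\in(\theta,\pi/4)$ and let $V=\max(\|u\|,\|v_1\|,\dots,\|v_N\|)$. If $\|u\|\ge V\tan\theta'$, then $(u,0)$ makes an angle at most $\pi/2-\theta'$ with each $w^k$. Hence

$$\langle u,\nabla_uF_k(w^k)\rangle\ge\mu\sin(\theta'-\theta)\|u\|^2.$$

The analogous inequality holds for any $v_k$ of norm at least $V\tan\theta'$. Every block is updated in every round, so (4) shows that these blocks contract by a factor $1-c\eta$. The other blocks end with norm at most $(\tan\theta'+C\eta)V$. For small $\eta$, this gives $V^+\le(1-c\eta)V$.

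**Instability.** Take $F$ from Lemma 3 and let $y$ minimize $F(1,\cdot)$. Since $\partial_vF(1,1)<0$, we have $y>1$. By convexity and homogeneity,

$$\partial_uF(u,y)\ge\partial_uF(-y,y)>0\qquad(u\ge-1).$$

Let $\Theta(u)$ be the first coordinate at time $\tau$ of the solution of

$$\dot u=-\partial_uF/K,\qquad \dot v=-\gamma\,\partial_vF$$

started at $(u,y)$. For a small fixed $\tau$, $\Theta(u)\le u-c$ on $[-1,1]$. Let $M$ be the first integer with $\Theta^M(1)<-1$, and put $\Lambda=-\Theta^M(1)>1$.

Take $K$ *flat* clients with loss $\frac\varepsilon2\|w\|^2$. Add clients $(\pm,j)$, $1\le j\le M$, with losses $\nu^jF(\pm u,v)$, where $\nu>0$. A *hold* phase uses the flat cohort. A *push* by $(\pm,j)$ uses that client and $K-1$ flat clients for time $\tau\nu^{-j}$. The program is:

1. hold;
2. push by $(+,1),\dots,(+,M)$, then hold;
3. push by $(-,1),\dots,(-,M)$, then hold.

First take $\varepsilon=0$ and infinitely long holds. A hold fixes $u$ and resets each non-flat local parameter to its minimizer at $u$. From $u=1$, the first hold gives every plus client the value $y$. During push $j$, the plus clients of higher index move by $O(\nu)$, and only client $(+,j)$ affects $u$. As $\nu\to0$, step 2 therefore takes $u=1$ to $-\Lambda$. By reflection and homogeneity, step 3 takes it to $\Lambda^2$.

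The limiting map thus multiplies every $u>0$ by $\Lambda^2$. It leaves the flat local parameters unchanged and makes the others fixed multiples of the new $u$. For large $R$, it is expanding on $\{|v_k|\le Ru\text{ for all }k\}$, with $\ell=u$.

Each of these limits is uniform on bounded subsets of the cone. Choose $\nu$ small, then finite holds long enough, then $\varepsilon>0$ small. The flow map remains expanding, and Lemma 1 applies. ∎

### I. Proof of Corollary 1

Take the unstable losses $\frac12\|H_k^{1/2}w\|^2$ of Theorem 3. Replace them by $h(\|H_k^{1/2}w\|)$, where $h(s)=s^2/2$ for $s\le1$ and $h(s)=s-1/2$ otherwise. These losses are convex and smooth with bounded gradients. For some $R>0$ and all small $\eta$, a round started from $\|z\|\le R$ is unchanged.

Start in the unstable cone with small norm $\|z_0\|=\zeta$, so that $\Delta=O(\zeta^2)$. Use the destabilizing order, and let $T$ be the first round with $\|z_T\|>R$. Exponential growth gives $T\eta=O(\log(1/\zeta))$.

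Since $\|z_{t+1}\|\le(1+C\eta)\|z_t\|$, the last $\Omega(1/\eta)$ states before $T$ have norm between $R/2$ and $R$. At these states, $\sum_k\|\nabla F_k(w_t^k)\|^2\ge\mu^2R^2/4$. Multiplying the proposed bound by $T\eta$ would give

$$c\le C\big(\zeta^2+\eta\log(1/\zeta)\big).$$

This fails when first $\zeta$ and then $\eta$ is chosen small. ∎

## References

[1] X. Lin, J. Pan, J. Xu, Y. Chen, and C. Zhuo, "Lithography hotspot detection via heterogeneous federated learning with local adaptation," arXiv:2107.04367, 2021.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, "Federated learning with partial model personalization," in *ICML*, 2022.

[4] Y. Chen, L. Cao, K. Yuan, and Z. Wen, "Sharper convergence guarantees for federated learning with partial model personalization," arXiv:2309.17409, 2023.

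[5] S. Horváth, M. Sanjabi, L. Xiao, P. Richtárik, and M. Rabbat, "FedShuffle: Recipes for better use of local work in federated learning," *TMLR*, 2022.

[6] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *NeurIPS*, 2022.

[7] C. Zhang and Q. Li, "Distributed optimization for over-parameterized learning," arXiv:1906.06205, 2019.

[8] T. Qin, S. R. Etesami, and C. A. Uribe, "Faster convergence of local SGD for over-parameterized models," arXiv:2201.12719, 2022.

[9] K. Mishchenko, R. Islamov, E. Gorbunov, and S. Horváth, "Partially personalized federated learning: Breaking the curse of data heterogeneity," arXiv:2305.18285, 2023.

[10] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[11] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters*, vol. 13, 1989.

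[12] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *ICLR*, 2018.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
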